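# Online Batch Decision-Making without Learning the Sub-optimal Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent who allocates one of $K$ treatments to each user in a batch of size $N$ over $T$ epochs. The efficacy of each treatment is an $s_0$-sparse linear function of $d$ covariates. Existing policies fit a regression for every treatment, including those that are optimal for nobody. We ask whether a treatment must be learned before it can be discarded, and show that in the model of Wang and Cheng (2020) it need not be. Our *Teamwork Audit Bandit algorithm* fits only a number of treatments that is independent of $K$. It rejects the others with a test whose sample size depends on neither $d$ nor $s_0$. With the other problem constants fixed, its regret is
$$O\big(N+K\log(KNT)+s_0^2\log(dKNT)\log(2T)\big),$$
so the costs of treatments and covariates add. The test relies on all treatments sharing one noise distribution, which may be unknown and may change between epochs. Without this property, every policy has worst-case regret $\Omega(Ks_0\log d)$. The hidden constant is exponential in the inverse gap, and we determine the order of its exponent.

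## 1 Introduction

We consider online batch decision making when many treatments are available and few are useful. A marketer may have hundreds of messages, of which a handful are best for any customer. A trial may begin with many candidate therapies and end up recommending two. The Treatment Optimality Condition used by Wang and Cheng (2020) describes this situation. Each treatment is either best by a margin $h$ for a fraction $p_*$ of users, or loses by $h$ for every user. At most $1/p_*$ treatments are of the first kind.

The difficulty is to tell the two kinds apart. A treatment with poor average efficacy may be the best choice for some subgroup, and finding a subgroup among $d$ covariates takes a sample that grows with $d$. The Teamwork LASSO Bandit of Wang and Cheng therefore runs a high-dimensional regression on every treatment. Nearly all of this exploration is spent learning treatments that should never be given.

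In this paper we show that the agent can decide whether such a subgroup *exists* without finding it. Subtract from each outcome the best efficacy among the treatments learned so far. What remains is the user's gain plus noise. A learned treatment, given concurrently, reveals the noise distribution. Whether anyone gains is then a one-dimensional deconvolution problem.

**Contributions.** We make three contributions. First, we prove a deconvolution inequality for arbitrary sub-Gaussian noise (Theorem 1) and use it to identify the optimal treatments at a dimension-free cost per additional treatment (Theorem 2). Second, we obtain a regret bound that is additive in batch size, treatments and covariates (Theorem 3). Last, we prove two lower bounds. Additivity fails if each treatment may have its own noise distribution (Theorem 4), and the exponent in our constant has the optimal order in both $h$ and $p_*$ (Theorem 5).

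**Related works.** Forced sampling with a two-step allocation is due to Goldenshluger and Zeevi (2013). In high dimension, Bastani and Bayati (2020) give regret $O(Ks_0^2\log^2(dT))$, and Wang, Wei and Yao (2018) reduce the dependence on $T$ to $\log T$. Wang and Cheng (2020) state $O(NKs_0^2\log^2(dT))$ for batches. Results for a single shared parameter, such as Lee, Hwang and Oh (2025), do not remove the factor $K$, because stacking $K$ parameters multiplies the sparsity by $K$. Theorem 4 shows that no analysis using only a sub-Gaussian bound on the noise can remove it.

Kong, Valiant and Brunskill (2020) and Lee et al. (2023) estimate the optimal value, and the latter also test for treatment effects, with fewer samples than learning requires. Their sample sizes still grow as $\sqrt d$.

The closest technical work is Carpentier et al. (2021). They estimate the smallest of $n$ Gaussian means with known variance, when a fraction $p$ attain it, at the optimal rate $\log^2(1/p)/\log^{3/2}n$. Our exponent is the inversion of their rate, and we borrow their use of empirical Laplace transforms and Chebyshev moment matching. Brennan, Vinayak and Jamieson (2020) test for large effects by fitting a mixing distribution. Deconvolution was applied to treatment effects by Heckman, Smith and Clements (1997), and with estimated noise by Neumann (1997). Our problem has two further features: the noise is an arbitrary, changing sub-Gaussian law, and the benchmark for a gain is itself an unknown high-dimensional function.

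**A toy example for illustration.** Suppose a control has efficacy $0$ and all noise is $N(0,1)$. A challenger either has efficacy $-1/2$ for everyone, or has efficacy $+1$ for a quarter of the users, marked by one unknown covariate, and $-1$ for the rest. The means agree, and locating the covariate takes order $\log d$ users. The outcome variances, however, are $1$ and $7/4$, so a constant number of users distinguishes the cases. If the challenger could have its own noise, the extra variance would prove nothing. In general a sub-optimal treatment may also be heterogeneous, so we compare whole distributions.

**Notation.** Write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. For a random variable $\theta$, let $\|\theta\|_2=(E\theta^2)^{1/2}$ and $M_\theta(z)=Ee^{z\theta}$ for $z\in\mathbb C$. The same notation is used for distributions and for functions of a random covariate $X$. The letters $c,C$ denote positive universal constants. Sample sizes are rounded up.

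## 2 Online Batch Decision Making

**Treatment efficacy model.** At each epoch $t\in[T]$, the agent sees $N$ covariate vectors drawn i.i.d. from an unknown distribution on $\mathcal X\subseteq[-x_{\max},x_{\max}]^d$. It allocates a treatment $w\in[K]$, $K\ge2$, to each user, and then observes the outcomes
$$y=f_w(x)+\epsilon,\qquad f_w(x)=\langle\beta_w,x\rangle,\qquad \|\beta_w\|_0\le s_0,\quad \|\beta_w\|_1\le b .$$

**Technical assumptions.** The first three assumptions are those of Wang and Cheng.

**Assumption 1** (Margin Condition). $P(0<|f_w(X)-f_{w'}(X)|\le u)\le C_0u$ for all $w\neq w'$ and $u>0$.

**Assumption 2** (Treatment Optimality Condition). The treatments split into $\mathcal W_{\rm opt}$ and $\mathcal W_{\rm sub}$. For $w\in\mathcal W_{\rm sub}$, we have $f_w<\max_{w'\ne w}f_{w'}-h$ on $\mathcal X$. For $w\in\mathcal W_{\rm opt}$, the set $U_w=\{f_w>\max_{w'\ne w}f_{w'}+h\}$ has probability at least $p_*$.

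**Assumption 3** (Compatibility Condition). For $w\in\mathcal W_{\rm opt}$, let $I=\mathrm{supp}(\beta_w)$ and $\Sigma_w=E[XX^\top\mid X\in U_w]$. Then $\phi_0^2\|v_I\|_1^2\le|I|\,v^\top\Sigma_wv$ whenever $\|v_{I^c}\|_1\le3\|v_I\|_1$.

Their model also draws all the noise of an epoch from one distribution, whichever treatments are given. Their analysis does not use this feature. Ours does, so we state it separately.

**Assumption 4** (Common Noise). Given the past, the noise variables of epoch $t$ are i.i.d. from a mean-zero $\sigma$-sub-Gaussian law $Q_t$, independently of that epoch's covariates and allocations. The law $Q_t$ is unknown and may depend on the past.

Fix a scale $\omega\ge\max(2\sigma,h)$ such that $E\exp(f_w(X)^2/\omega^2)\le2$ for all $w$. The value $\omega=2\max(\sigma,bx_{\max})$ always qualifies, though much smaller values often do. Define
$$\kappa=\Big(\frac{\omega}{h}\log^2\frac{12}{p_*}\Big)^{2/3},\qquad B=\max\Big(1,\frac{bx_{\max}}{\omega}\Big),\qquad S=\frac{s_0x_{\max}^2}{\phi_0^2},$$
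together with $\ell=\log(2KNT)$ and $\ell_d=\ell+\log d$. The agent knows $T$ and the problem constants.

In the algorithm and its analysis, we rescale outcomes so that $\omega=1$. Then
$$\kappa>3,\qquad \max(12/p_*,\,1/h)\le e^\kappa,\qquad Ee^{\lambda|Z|}\le2e^{\lambda^2/4}\quad\text{for }Z\in\{f_w(X),\epsilon\}.\tag{1}$$
The last bound follows from $Ee^{Z^2}\le2$ and $\lambda|Z|\le Z^2+\lambda^2/4$.

**Oracle Policy and Performance Metric.** The oracle gives each user a treatment attaining $f_*(x)=\max_wf_w(x)$. We measure a policy by
$$\mathrm{Regret}(T)=E\sum_{t\le T}\sum_{i\le N}\big(f_*(x_{i,t})-f_{w_{i,t}}(x_{i,t})\big).$$

**Detecting a Gain through Unknown Noise.** Put $\rho=\sqrt\kappa$, and let $\|F\|_\circ^2$ be the average of $|F|^2$ over the circle $|z|=\rho$. Our first result shows that no sub-Gaussian noise can make a positive gain look like no gain. It allows the transform of the noise to have zeros.

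**Theorem 1** (Deconvolution inequality). *Let $M$ be entire, with $M(0)=1$ and $|M|\le e^\kappa$ on $|z|=\rho$. Let $\theta$ have all exponential moments and satisfy $P(\theta\ge h/2)\ge p_*/2$. Then every distribution $\mu$ with bounded support in $(-\infty,0]$ satisfies*
$$\|(M_\theta-M_\mu)M\|_\circ\ge e^{-5\kappa}.$$

The proof is in Section A of the supplement.

## 3 Teamwork Audit Bandit Algorithm

The algorithm has a teamwork stage, in which allocations ignore the covariates, followed by a selfish stage. Unlike Wang and Cheng, we let a teamwork batch contain several treatments, since one batch per treatment already costs order $NK$. Whenever a teamwork step needs pending outcomes, the rest of the current batch receives treatment 1.

Fix a confidence level $\delta\in(0,1]$ and set
$$G=e^{20\kappa},\qquad H=20\rho,\qquad \gamma=G^{-4},\qquad \delta'=\delta/(4KG^9).$$
Note that $e^{\rho H}=G$.

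### 3.1 Allocation in Teamwork mode

**Fitting $w$.** Give $w$ to $CB^4G^{24}\log(2d/\delta')$ fresh users, and compute least squares over $\{\|\beta\|_1\le b\}$. Let $\hat f_w$ be the resulting predictor, clipped to $[-H,H]$.

**Auditing $w$ against $v:\mathcal X\to[-H,H]$.** A *trial* uses $n=G^{12}$ fresh users and fair coins $c_i\in\{0,1\}$. User $i$ receives $w$ if $c_i=1$, and treatment 1 otherwise. Form
$$\hat P(z)=\frac2n\sum_ic_ie^{z(y_i-v(x_i))},\qquad \hat Q(z)=\frac2n\sum_i(1-c_i)e^{z(y_i-\hat f_1(x_i))}.$$
Let $\Gamma=\gamma\mathbb Z\cap[-2H,0]$. The trial is *positive* if
$$D:=\min_{\mu\text{ a distribution on }\Gamma}\|\hat P-M_\mu\hat Q\|_\circ>1/G .$$
Computing $D$ is a convex quadratic program whose size depends only on $\kappa$. An audit runs $8\log(1/\delta')$ trials and *flags* $w$ if more than half are positive.

### 3.2 Allocation in Selfish mode

Suppose every member of a set $U\subseteq\mathcal X$ among $n$ users has received $w$. The *LASSO on $U$* minimizes
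$$\frac1n\sum_{i\le n}1\{x_i\in U\}(y_i-\langle\beta,x_i\rangle)^2+\lambda\|\beta\|_1,\qquad \lambda=4\sigma x_{\max}\sqrt{2\log(4dKNT^2)/n}.$$
The selfish stage applies a version of the usual two-step rule to the treatments that survive the teamwork stage.

> **Algorithm 1** (`TeamworkAuditBandit`)
>
> 1. Fit treatment 1. Set $\mathcal A=\{1\}$ and $v=\hat f_1$.
> 2. For at most $G^9$ rounds, audit every $w\notin\mathcal A$ against $v$. If none is flagged, go to Step 3. Otherwise fit one flagged $w$, add it to $\mathcal A$, and replace $v$ by $\max(v,\hat f_w)$.
> 3. Give treatment 1 to $G\log(1/\delta')$ fresh users. Let $\widehat{\mathcal W}$ contain each $w\in\mathcal A$ that maximizes $\hat f_w(x)$ over $\mathcal A$ for at least a fraction $p_*/2$ of them. If there is none, take $\widehat{\mathcal W}=\{1\}$.
> 4. Give each $w\in\widehat{\mathcal W}$ to $n_0=CS^2\ell_d/(p_*h)^2$ fresh users, and let $\tilde\beta_w$ be the LASSO on $\mathcal X$. Put $\tilde U_w=\{x:\langle\tilde\beta_w-\tilde\beta_{w'},x\rangle>h/2\text{ for all }w'\in\widehat{\mathcal W}\setminus\{w\}\}$.
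> 5. (Selfish stage.) In each remaining epoch, let $\hat\beta_w$ be the LASSO on $\tilde U_w$ computed from all earlier selfish users, starting from $\hat\beta_w=\tilde\beta_w$. A user in $\tilde U_w$ receives $w$. Any other user receives $\arg\max_{w\in\widehat{\mathcal W}}\langle\hat\beta_w,x\rangle$.

## 4 Identifying the Optimal Treatments

The following lemmas describe the two teamwork operations. They are proved in Section B.

**Lemma 1** (Fit). *With probability at least $1-\delta'$, a fit satisfies $\|\hat f_w-f_w\|_2\le G^{-6}$.*

**Lemma 2** (Audit). *Suppose $\|\hat f_1-f_1\|_2\le G^{-6}$, and let $\theta=f_w(X)-v(X)$. Given the past, with probability at least $1-\delta'$:*

*(a) if $P(\theta\ge h/2)\ge p_*/2$, then $w$ is flagged;*

*(b) if $\|\theta_+\|_2\le2\gamma$, then $w$ is not flagged.*

A sub-optimal treatment can be flagged while $\mathcal A$ is incomplete. By (b), fitting it still raises $Ev(X)$ by a definite amount. The number of fits is therefore bounded independently of $K$.

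**Theorem 2** (Identification). *Under Assumptions 2 and 4, Steps 1–3 return $\widehat{\mathcal W}=\mathcal W_{\rm opt}$ with probability at least $1-\delta$. They fit at most $e^{C\kappa}$ treatments, and the number of users they need is at most*
$$e^{C\kappa}\big[N+K\log(K/\delta)+B^4\log(dK/\delta)\big].$$

The proof is in Section C. Linearity enters only through Lemma 1, so any regression method with that guarantee can be substituted.

## 5 Regret Analysis

**Theorem 3.** *Under Assumptions 1–4, Algorithm 1 with $\delta=1/(NT)$ satisfies, in the original units,*
$$\mathrm{Regret}(T)\le\omega e^{C\kappa}\Big\{N+K\ell+\big[B^4+S^2\big(1+C_0\omega\log(2T)\big)\big]\ell_d\Big\}.$$

With $b=O(\sqrt{s_0})$ and the other constants fixed, this is the bound in the abstract. A term $N$ is forced by the first batch. A term $K\log T$ is needed asymptotically even for constant efficacies (Lai and Robbins, 1985).

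The selfish stage needs one standard estimate, proved in Section B.

**Lemma 3** (LASSO). *Let $w\in\mathcal W_{\rm opt}$, let $U\supseteq U_w$ be fixed, and let $n\ge CS^2\ell_d/p_*^2$. With probability at least $1-1/(KNT^2)$, the LASSO on $U$ satisfies*
$$\sup_{x\in\mathcal X}|\langle\hat\beta-\beta_w,x\rangle|\le\eta(n):=C\sigma Sp_*^{-1}\sqrt{\ell_d/n}.$$

We prove Theorem 3 in three steps.

**1. Regret after a failure.** There are at most $2KT$ LASSO computations. The probability that Theorem 2 or some application of Lemma 3 fails is therefore at most $3/(NT)$. Each user costs at most $2B$, so epochs that follow a failure contribute at most $6B$. We now consider epochs with no earlier failure.

**2. Regret in the teamwork stage.** The sets $U_w$ are disjoint, so $|\mathcal W_{\rm opt}|\le1/p_*$. Also $f_*=\max_{w\in\mathcal W_{\rm opt}}f_w$, and $E|f_w|\le1$ for every $w$. An allocation that ignores the covariate thus costs at most $2/p_*$ in expectation, as does any allocation within $\mathcal W_{\rm opt}$.

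We apply this bound to Steps 1–4 and to the at most $n_0+N$ selfish users served before $n_0$ selfish outcomes are available. By Theorem 2 and (1), their total cost is at most $e^{C\kappa}[N+K\ell+(B^4+S^2)\ell_d]$.

**3. Regret in the selfish stage.** By Lemma 3 and the choice of $n_0$, each $\tilde\beta_w$ has uniform prediction error at most $h/4$. Hence $\tilde U_w\supseteq U_w$, and $w$ is optimal on $\tilde U_w$.

Consider an epoch with $jN\ge n_0$ earlier selfish users. Lemma 3 applies conditionally on Step 4, so each user loses at most $2\eta(jN)$. A positive loss requires two treatments in $\mathcal W_{\rm opt}$ whose efficacies differ by an amount in $(0,2\eta(jN)]$. By Assumption 1, the epoch costs at most
$$4NC_0p_*^{-2}\eta(jN)^2\le e^{C\kappa}C_0S^2\ell_d/j .$$
Summing over $j\le T$ and undoing the rescaling completes the proof. ∎

**Remark.** Theorem 3 assumes compatibility only for optimal treatments. The regret theorem of Wang and Cheng is stated under the same condition, but its screening step needs accurate estimates of the sub-optimal treatments too. Section E gives an instance satisfying Assumptions 1–4 on which their policy has linear regret.

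## 6 Lower Bounds

The first lower bound shows that additivity depends on the common noise.

**Theorem 4** (Treatment-dependent noise). *Let $s_0\ge C$, $d\ge s_0^{10}$ and $CKs_0\log d\le NT\le\exp(d^{1/10})$. Allow each treatment its own mean-zero $\sqrt2$-sub-Gaussian noise law, independent of the covariates. Then every policy has*
$$\mathrm{Regret}(T)\ge cKs_0\log d$$
*on some instance satisfying Assumptions 1–3 with $x_{\max}=1$, $b=2\sqrt{s_0}$, $h=1/2$, $p_*=1/20$, $C_0=2$, and universal $\phi_0,\omega$.*

The second shows that the exponential constant cannot be avoided, even when the noise is known.

**Theorem 5** (The exponent is sharp). *Let all noise be $N(0,1)$, and let $\omega=2$, $h\le1/12$, $p_*\le1/8$ and $\kappa\ge C$. If $\log d\ge e^{C\kappa}$ and $e^{C\kappa}K\le NT\le\exp(d^{1/10})$, then every policy has*
$$\mathrm{Regret}(T)\ge e^{c\kappa}K$$
*on some instance satisfying Assumptions 1–4 with $s_0=b=1$, $x_{\max}\le\sqrt\kappa$, $C_0=2/h$ and $\phi_0^2=h^2/12$.*

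Take $N=1$, $K\asymp\log d\asymp e^{C\kappa}$ and $T\asymp e^{C\kappa}K$. Since $1/h\le\kappa^{3/2}$, the braces in Theorem 3 are then at most $K\kappa^{O(1)}$. Its factor $e^{C\kappa}$ therefore cannot be replaced by $e^{o(\kappa)}$. Both theorems are proved in Section D.

## 7 Discussion and Conclusions

Whether a sub-optimal treatment must be learned depends on the noise. If treatments may have different noise laws, each can cost $s_0\log d$, the usual sample size of a sparse regression. If they share one, each costs $e^{O(\kappa)}\log(KNT)$ in every dimension.

The result describes what is possible and is not a practical recommendation. Our constants are very large, and the bound improves on fitting every treatment only when $K$ and $s_0\log d$ are both large relative to $e^{C\kappa}$. Assumption 4 excludes binary outcomes and other noise that depends on the covariates. We do not claim that the term in $d$ is optimal.

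Two questions remain. Can the factor $e^{C\kappa}$ be confined to the term in $K$? Which covariate distributions allow a cost per treatment that is dimension-free and polynomial in $1/h$ and $1/p_*$?

## References

Bastani, H. and Bayati, M. (2020). Online decision making with high-dimensional covariates. *Operations Research* 68.

Brennan, J., Vinayak, R. K. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. *ICML*.

Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Annals of Statistics* 49.

Goldenshluger, A. and Zeevi, A. (2013). A linear response bandit problem. *Stochastic Systems* 3.

Heckman, J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments. *Review of Economic Studies* 64.

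Kong, W., Valiant, G. and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.

Lee, H., Hwang, T. and Oh, M. (2025). Lasso bandit with compatibility condition on optimal arm. *ICLR*.

Lee, J. N., Kong, W., Pacchiano, A., Muthukumar, V. and Brunskill, E. (2023). Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.

Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *Journal of Nonparametric Statistics* 7.

Wang, C.-H. and Cheng, G. (2020). Online batch decision-making with high-dimensional covariates. *AISTATS*.

Wang, X., Wei, M. and Yao, T. (2018). Minimax concave penalized multi-armed bandit model with high-dimensional covariates. *ICML*.

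Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.

Wyner, A. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21.

---

# Supplement

## A Proof of Theorem 1

Let $F=M_\theta-M_\mu=\sum_jF_jz^j$ and $F^*=\sup_{|z|\le\rho/2}|F(z)|$.

**A lower bound on $F^*$.** Put $a^2=2\kappa^{3/2}=(2/h)\log^2(12/p_*)$ and
$$g(u)=\sum_{j\ge0}\frac{a^{2j}u^j}{(2j)!}.$$
Then $g(u)=\cos(a\sqrt{-u})$ for $u\le0$, and $g(u)=\cosh(a\sqrt u)$ for $u\ge0$. So $g\ge-1$ everywhere, and $g\ge6/p_*$ on $[h/2,\infty)$. It follows that $Eg(\theta)\ge2$, while $\int g\,d\mu\le1$.

The $j$th moments of $\theta$ and $\mu$ differ by $j!F_j$. Cauchy's estimate and the inequality $(2j)!\ge2^j(j!)^2$ give
$$1\le\sum_j\frac{a^{2j}j!}{(2j)!}|F_j|\le F^*\sum_j\frac{(a^2/\rho)^j}{j!}=F^*e^{2\kappa}.$$

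**Dividing by $M$.** Fix $|z|\le\rho/2$, and let $\Pi$ be the Poisson kernel at $z$ for the circle of radius $\rho$. Integrals below are averages over that circle, so $0\le\Pi\le3$ and $\int\Pi=1$. Since $\log|F|$ is subharmonic,
$$\log|F(z)|\le\int\Pi\log|FM|+\int\Pi\,(\kappa-\log|M|)-\kappa .$$
By Jensen's inequality, the first integral is at most $\log(3\|FM\|_\circ)$. In the second, $\kappa-\log|M|\ge0$ and $\int\log|M|\ge\log|M(0)|=0$, so that integral is at most $3\kappa$.

Thus $F^*\le3e^{2\kappa}\|FM\|_\circ$. Combining the two bounds gives $\|FM\|_\circ\ge e^{-4\kappa}/3\ge e^{-5\kappa}$. ∎

## B Proof of Key Lemmas

For $|u|\ge H$ we have $(|u|-H)^2\le u^2-H^2\le e^{u^2-H^2}$. Hence, for every $w$,
$$\|(|f_w|-H)_+\|_2\le\sqrt2\,G^{-10}.\tag{2}$$

### B.1 Proof of Lemma 1

Let $m$ be the sample size and $\Delta=\hat\beta-\beta_w$, so that $\|\Delta\|_1\le2b$. Let $\hat\Sigma$ and $\Sigma$ be the sample and population second-moment matrices. Optimality of $\hat\beta$ gives $\Delta^\top\hat\Sigma\Delta\le4b\|m^{-1}\sum_i\epsilon_ix_i\|_\infty$. Therefore
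$$\Delta^\top\Sigma\Delta\le4b\Big\|\frac1m\sum_i\epsilon_ix_i\Big\|_\infty+4b^2\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le CB^2\sqrt{\frac{\log(2d/\delta')}{m}}$$
with probability at least $1-\delta'$, by the sub-Gaussian Azuma inequality and Hoeffding's inequality. Our choice of $m$ makes this at most $G^{-12}/4$. The lemma follows from (2) and
$$|\hat f_w(x)-f_w(x)|\le|\langle\Delta,x\rangle|+(|f_w(x)|-H)_+ .\qquad∎$$

### B.2 Proof of Lemma 2

Reveal the users one at a time, including within a batch, and condition on everything before one trial. Let $\bar M$ be the average of $M_{Q_t}$ over the users of that trial. This function is random, but it always satisfies the hypotheses of Theorem 1.

Put $\xi=f_1(X)-\hat f_1(X)$. Since $|v|,|\hat f_1|\le H$, (1) shows that $Ee^{2\rho|\theta|}$ and $Ee^{2\rho|\xi|}$ are at most $2e^\kappa G^2$.

Let $Z\in\{\theta,\xi\}$ and $|Z'|\le|Z|$. On the circle, $|e^{zZ}-e^{zZ'}|\le\rho|Z-Z'|e^{\rho|Z|}$. Cauchy–Schwarz then gives
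$$\|(M_Z-M_{Z'})\bar M\|_\circ\le\rho e^\kappa(2e^\kappa)^{1/2}G\,\|Z-Z'\|_2\le\tfrac14G^2\|Z-Z'\|_2.\tag{3}$$

**Sampling error.** By Assumption 4, the summand $2c_ie^{z(y_i-v(x_i))}$ has conditional mean $M_\theta M_{Q_t}$, where $t$ is the epoch of user $i$. Its conditional expected squared norm is at most $8e^{2\kappa}G^2\le G^3$. Martingale differences are orthogonal, so
$$E\|\hat P-M_\theta\bar M\|_\circ^2\le G^3/n\le G^{-9}.$$
The same bound holds for $\hat Q-M_\xi\bar M$. By Markov's inequality, both norms are at most $G^{-4}$ with probability at least $1-2/G\ge3/4$. We work on this event.

Applying (3) with $Z=\xi$ and $Z'=0$ gives $\|\hat Q-\bar M\|_\circ\le2G^{-4}$. Every distribution $\mu$ on $\Gamma$ has $|M_\mu|\le G^2$ on the circle. Hence
$$\Big|D-\min_\mu\|(M_\theta-M_\mu)\bar M\|_\circ\Big|\le3G^{-2}.\tag{4}$$

**Case (a).** Theorem 1 and (4) give $D\ge e^{-5\kappa}-3G^{-2}>1/G$.

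**Case (b).** Obtain $\theta'$ by clipping $\theta$ to $[-2H,0]$ and rounding toward zero to a point of $\Gamma$. Then $|\theta'|\le|\theta|$ and
$$|\theta-\theta'|\le\theta_++\gamma+(|f_w(X)|-H)_+ .$$
By (2), $\|\theta-\theta'\|_2\le4\gamma$. Taking $\mu$ to be the law of $\theta'$ in (3) and (4) gives $D\le4G^{-2}<1/G$.

In either case, each trial is correct with conditional probability at least $3/4$. By Azuma's inequality, the majority of $R$ trials errs with probability at most $e^{-R/8}\le\delta'$. ∎

### B.3 Proof of Lemma 3

The rows $z_i=x_i1\{x_i\in U\}$ are i.i.d., with $Ez_iz_i^\top\succeq p_*\Sigma_w$. This matrix has squared compatibility constant at least $p_*\phi_0^2$.

We use two facts from Bühlmann and van de Geer (2011, Corollary 6.8 and Theorem 6.1):

- An entrywise perturbation of size at most $\phi^2/(32s_0)$ at most halves a squared compatibility constant $\phi^2$.
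- If the sample second-moment matrix has squared compatibility constant $\phi^2$ and $\|(2/n)\sum_i\epsilon_iz_i\|_\infty\le\lambda/2$, then $\|\hat\beta-\beta_w\|_1\le4\lambda s_0/\phi^2$.

By the inequalities of Hoeffding and Azuma, the perturbation condition and the noise condition each fail with probability at most $1/(2KNT^2)$. Otherwise $\|\hat\beta-\beta_w\|_1\le8\lambda s_0/(p_*\phi_0^2)$. Multiplying by $x_{\max}$ proves the lemma. ∎

## C Proof of Theorem 2

By Hoeffding's inequality and (1), each frequency in Step 3 is within $p_*/4$ of its mean with probability at least $1-\delta'$. There are at most $4KG^9$ fits, audits and frequencies in total. With probability at least $1-\delta$, all of them meet their guarantees, which we now assume.

**Step 2 stops before its cap.** A flagged $w$ has $\|(f_w-v)_+\|_2>2\gamma$, so $\|(\hat f_w-v)_+\|_2\ge\gamma$. Since $(\hat f_w-v)_+\le2H$, adding $w$ raises $Ev(X)$ by at least $\gamma^2/(2H)$. As $|v|\le H$, there are at most $4H^2/\gamma^2<G^9-1$ additions. Thus $|\mathcal A|\le G^9$, and the last round flags nothing.

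**Every optimal treatment is fitted.** At any point, let
$$\mathcal E=\{x:|\hat f_w(x)-f_w(x)|>h/4\text{ for some }w\in\mathcal A\}.$$
Chebyshev's inequality and (1) give $P(\mathcal E)\le16G^9G^{-12}/h^2\le p_*/8$.

If $w\in\mathcal W_{\rm opt}\setminus\mathcal A$, then $f_w-v\ge3h/4$ on $U_w\setminus\mathcal E$, a set of probability at least $7p_*/8$. By Lemma 2(a), such a $w$ is flagged. Hence $\mathcal W_{\rm opt}\subseteq\mathcal A$ when Step 2 ends.

**Step 3 keeps exactly $\mathcal W_{\rm opt}$.** Outside $\mathcal E$, each optimal $w$ has the largest estimate on $U_w$, and no sub-optimal treatment has the largest estimate anywhere. The mean frequency is therefore at least $7p_*/8$ for an optimal treatment and at most $p_*/8$ for a sub-optimal one. The threshold $p_*/2$ separates them.

**Cost.** On every run there are $O(KG^9)$ audits and $O(G^9)$ fits. The audits of one round need no intermediate outcomes, so there are $O(G^9)$ waits, each using fewer than $N$ users. Adding the sample sizes gives the stated bound. ∎

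## D Proofs of the Lower Bounds

### D.1 Two Lemmas

The first lemma is a soft-covering argument in the style of Wyner (1975). It lets the agent choose users after seeing all of their covariates.

**Lemma 4** (Hidden covariate). *Let $(u_{ij})_{i\le L,\,j\le m}$ be i.i.d. from a law $\mu$ on $[-A,A]$. An agent sees this array and independent side information, and adaptively queries $n$ distinct rows. In world 0, the responses are i.i.d. from $\nu=\mu*N(0,1)$, independently of the array. In world 1, row $i$ returns $u_{iJ}+N(0,1)$, where $J$ is hidden and uniform on $[m]$. If*
$$16A^2n\le\log m\qquad\text{and}\qquad4n\log L\le m^{1/4},$$
*then the agent's views in the two worlds are within total variation distance $3m^{-1/8}$.*

*Proof.* Let $\varphi$ be the standard normal density. If rows $i_1,\dots,i_n$ return $y_1,\dots,y_n$, the likelihood ratio is
$$\mathcal L=\frac1m\sum_{j\le m}\prod_{k\le n}\frac{\varphi(y_k-u_{i_kj})}{\nu(y_k)}.$$
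In world 0, the vector $y$ is independent of the array. Fix $y$ and an ordered tuple of distinct rows. The $m$ products are then i.i.d. and nonnegative, with mean 1 and a second moment $V(y)$ that does not depend on the tuple.

Jensen's inequality gives $1/\nu(y)\le\int\varphi(y-u')^{-1}d\mu(u')$. Also $\int\varphi(y-u)^2/\varphi(y-u')\,dy=e^{(u-u')^2}$. Hence $E_0V\le e^{4A^2n}\le m^{1/4}$, and $V\le m^{1/2}$ except with probability $m^{-1/4}$.

For nonnegative summands, the inequality $e^{-x}\le1-x+x^2/2$ yields
$$P(\mathcal L\le1-t)\le e^{-mt^2/(2V)}.$$
Take $t=m^{-1/8}$ and a union bound over the at most $L^n$ tuples. When $V\le m^{1/2}$, the failure probability is at most $e^{-m^{1/4}/4}\le m^{-1/8}$. The total variation distance is therefore $E_0(1-\mathcal L)_+\le3m^{-1/8}$. ∎

In both constructions below, $\beta_1=0$. Under a prior $P_0$, every other treatment has efficacy below $-h$. Under a prior $P_w$, for $w\ge2$, treatment $w$ instead satisfies $P(f_w>h)\ge p_*$. Let $n_w$ count the users who receive $w$.

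**Lemma 5.** *Suppose $n\ge1$, $p_*NT\ge32Kn$, and $|P_0(n_w\le n)-P_w(n_w\le n)|\le1/4$ for all $w\ge2$. Then the regret is at least $hKn/4$ on some instance.*

*Proof.* If $P_0(n_w\le n)\le1/2$ for all $w\ge2$, the regret under $P_0$ is at least $h(K-1)n/2$.

Otherwise $P_w(n_w\le n)\ge1/4$ for some $w$. By Chebyshev's inequality, at least $p_*NT/2$ users have $f_w>h$ with probability at least $7/8$. The regret under $P_w$ is then at least $(h/8)(p_*NT/2-n)\ge hKn/4$. ∎

The event $\{n_w\le n\}$ is determined by running the policy until it requests an $(n+1)$st outcome of $w$. We can therefore bound its change in probability with Lemma 4, taking $L=NT$ and padding with unused queries.

### D.2 Proof of Theorem 4

Let $s$ be the largest perfect square below $s_0$, and put $m=\lfloor(d-1)/s\rfloor$. The covariate consists of a constant coordinate $x_0=1$ and independent uniform signs. Among the signs, fix $s$ disjoint blocks of size $m$.

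Under $P_0$, each $w\ge2$ has efficacy $-1$ and noise $s^{-1/2}\sum_{k\le s}\zeta_k+N(0,1)$, where the $\zeta_k$ are fresh signs. Under $P_w$, treatment $w$ instead has noise $N(0,1)$ and efficacy $Z-1$, where
$$Z=s^{-1/2}\sum_{k\le s}x_{J_k}$$
and the $J_k$ are independent and uniform in their blocks. Treatment 1 always has noise $N(0,1)$.

**Assumptions 1 and 2.** Under $P_0$, $U_1=\mathcal X$. Under $P_w$, $U_w=\{Z>3/2\}$ and $U_1=\{Z<1/2\}$. Both sets have probability at least $1/20$ for large $s$.

Up to sign, differences of efficacies are $0$, $1$, $Z$ or $Z-1$. The last two take values in $s^{-1/2}\mathbb Z$, each with probability at most $s^{-1/2}$. So $C_0=2$ suffices. Since $Z$ is 1-sub-Gaussian, $\omega$ is universal.

**Assumption 3.** The condition is vacuous for $\beta_1=0$. For $w$, write
$$\langle v,X\rangle=v_0+\alpha Z+\langle v',X\rangle+\langle v'',X\rangle,$$
where $v'$ is supported on $\{J_k\}$ and sums to zero, and $v''$ is supported on the remaining signs. Exchangeability and independence give
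$$v^\top\Sigma_wv=E[(v_0+\alpha Z)^2\mid U_w]+\Big(1-\frac{E[Z^2\mid U_w]-1}{s-1}\Big)\sum_j(v'_j)^2+\sum_j(v''_j)^2 .$$
By the central limit theorem and uniform integrability, the first term converges to a positive definite form in $(v_0,\alpha)$, and the factor in parentheses tends to 1. Thus $\Sigma_w\succeq cI$ for large $s$.

**Indistinguishability.** Pass from $P_0$ to $P_w$ by replacing $\zeta_k$ with $x_{J_k}$ in the outcomes of $w$, one $k$ at a time. Each replacement is an instance of Lemma 4 with $A=s^{-1/2}$. The array is block $k$ scaled by $s^{-1/2}$, and the agent simulates everything else.

Take $n=\lfloor s\log m/16\rfloor$. The hypotheses of Lemma 4 hold because $s\le d^{1/10}$, $\log(NT)\le d^{1/10}$ and $m\ge d^{9/10}/2$. The total distance is at most $3sm^{-1/8}\le1/4$ for large $s_0$. Lemma 5 completes the proof. ∎

### D.3 Proof of Theorem 5

**Two distributions with matching moments.** Put
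$$r=\Big\lfloor\tfrac1{64}\big(h^{-1}\log^2\tfrac1{4p_*}\big)^{2/3}\Big\rfloor\asymp\kappa,\qquad a=\sqrt r/2,\qquad\tau=4h .$$
Let $z_0,\dots,z_{4r}$ be the Chebyshev extreme points of $[-a,0]$, with Lagrange polynomials $l_i$. The values $l_i(\tau)$ alternate in sign. Writing $\mathsf T_{4r}$ for the Chebyshev polynomial, we get
$$W:=\sum_i|l_i(\tau)|=\mathsf T_{4r}(1+2\tau/a)\le e^{8r\sqrt{\tau/a}}\le\frac1{4p_*}.$$

Let $q(z)=(1-z^2/a^2)^r$. Then $0\le q(z)\le e^{-4z^2}$ on $[-a,a]$, and $q(\tau)\ge1-4\tau^2\ge1/2$. By Lagrange interpolation, the signed measure
$$\frac1{2W}\Big(q(\tau)\delta_\tau-\sum_il_i(\tau)q(z_i)\delta_{z_i}\Big)$$
annihilates all polynomials of degree at most $2r$. Its positive and negative parts have equal mass, which is at most $1/2$. Complete them with mass at 0 to obtain distributions $\mu_1$ and $\mu_0$, respectively.

The law $\mu_0$ is supported on $[-a,0]$. The law $\mu_1$ has mass between $p_*$ and $1/2$ at $\tau$, and the rest on $[-a,0]$. Both satisfy $\int e^{4z^2}d\mu_k\le1+(1+W)/(2W)\le2$.

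Expand the densities of $\mu_k*N(0,1)$ in Hermite polynomials, as in Wu and Yang (2020). Cauchy–Schwarz bounds their total variation distance by
$$\frac12\Big(\sum_{j>2r}\frac{(2a^j)^2}{j!}\Big)^{1/2}\le\Big(\sum_{j>2r}(e/8)^j\Big)^{1/2}\le2^{-r}.\tag{5}$$

**The instances.** Let $\mu_k'$ be the convolution of $\mu_k$ with the uniform law on $[-5h/2,-3h/2]$. The bound (5) still holds for these laws, and they are supported in $[-\sqrt r,\sqrt r]$.

Put $m=\lfloor d/2\rfloor$. The covariates are independent, the first $m$ with law $\mu_0'$ and the others with law $\mu_1'$. Under $P_0$, each $w\ge2$ has $f_w(x)=x_{J_w}$, with the $J_w$ independent and uniform on $[m]$. Under $P_w$, the index $J_w$ is instead uniform on $\{m+1,\dots,2m\}$.

A coordinate in the first group is at most $-3h/2$. A coordinate in the second is at least $3h/2$ with probability in $[p_*,1/2]$, and at most $-3h/2$ otherwise. This gives Assumption 2.

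Each difference of efficacies is identically zero or has density at most $1/h$, so $C_0=2/h$. The uniform summands are independent of the event $U_w$, so $\Sigma_w\succeq(h^2/12)I$. The bound on $\int e^{4z^2}d\mu_k$ shows that $\omega=2$ is valid.

**Indistinguishability.** Take $n=\lfloor2^r/8\rfloor$, and pass from $P_0$ to $P_w$ in three moves:

1. Replace the outcomes of $w$ by independent draws from $\mu_0'*N(0,1)$, using Lemma 4 with $A=\sqrt r$.
2. Replace those by draws from $\mu_1'*N(0,1)$, using (5).
3. Apply Lemma 4 to the second group of coordinates.

The assumptions on $d$ and $NT$ ensure the hypotheses of Lemmas 4 and 5. The total distance is at most $6m^{-1/8}+n2^{-r}\le1/4$. Lemma 5 gives regret at least $hKn/4\ge e^{c\kappa}K$, since $h\ge\kappa^{-3/2}$. ∎

## E Screening by Regression Can Fail under Assumptions 1–4

Take $K=d=2$, no noise, $\beta_1=(1,0)$ and $\beta_2=(0,-2)$. Let $x=(-1,1)$ with probability $\pi=2^{-12}$, and $x=(1,0)$ otherwise. Treatment 1 is better by exactly 1 for every user. The assumptions hold with $h=\phi_0^2=1/2$ and $p_*=C_0=s_0=x_{\max}=1$.

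For these constants, Wang and Cheng prescribe the teamwork penalty $\lambda_1=1/256=16\pi$. The LASSO optimality conditions show that the estimated efficacy of treatment 1 at $(-1,1)$ is $-(1-\lambda_1/2)$.

They also show that $\hat\beta_2=0$ whenever the fraction $\hat\pi$ of rare users in its teamwork sample satisfies $4\hat\pi<\lambda_1$. By Markov's inequality, this has probability at least $3/4$ at every sample size.

On that event, their screening step leaves treatment 2 as the only candidate for a rare user. Every selfish user therefore contributes expected regret at least $3\pi/4$, and the total regret is linear in $NT$.
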